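# Neural Network with Matrix Inputs and a Second Hidden Layer of Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniušis and Vaitkus (2008) proved that a network with $m\times n$ matrix inputs becomes a universal approximator when it has two hidden layers. Their second layer grows with the target function and the accuracy. We prove, for every continuous non-polynomial activation function, that its width can be fixed in advance and depends only on $r=\min(m,n)$. For the logistic function and many other standard activations, $2r-1$ neurons suffice. When $r=2$, the least possible width is exactly two, both for these activations and for ReLU.

**Keywords:** neural networks, matrix inputs, universal approximation, ridge functions, fixed width.

## 1. Introduction and Motivation

A neuron with a matrix input $X$ computes $\sigma(\mathbf u^TX\mathbf v+b)$, so its weight matrix has rank one. Daniušis and Vaitkus (2008) introduced networks of such neurons and established two facts:

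- If $\min(m,n)>1$, one hidden layer is not a universal approximator.
- Two hidden layers are universal for every continuous non-polynomial $\sigma$ (their Theorem 4).

Their proof expands the outer function of Kolmogorov's superposition theorem. It uses $(2mn+1)M$ neurons in the second layer, where $M$ depends on the target and the accuracy and has no fixed bound.

Second layers of fixed width are known for specially built activation functions. For $d$ inputs, Maiorov and Pinkus (1999) obtained the width $6d+3$. Ismailov (2014) and Guliyev and Ismailov (2018) obtained $2d+2$. Cheng *et al.* (2026) obtained one neuron, with a discontinuous activation. The last two constructions have first-layer neurons that read single coordinates, so they apply to matrices with $d=mn$. These results also bound the first layer, but they do not cover a prescribed activation such as the logistic function. Other works restore universality by relaxing a rank constraint (Makantasis *et al.*, 2021; Chen *et al.*, 2026).

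In this article we keep the rank-one neurons and the arbitrary activation, and we bound the second layer by a function of $r=\min(m,n)$ alone. The bound is $2^r\big(r+\binom r3\big)$ in general, and at most $2r-1$ for most standard smooth activations (Theorem 3). As far as we know, no bound independent of the target and the accuracy was available in this setting. We also show that neurons reading single entries, on which the original proof relies, cannot give such a bound.

## 2. The Model

The model with one hidden layer is
$$h(X)=\sum_{j=1}^{N}c_j\,\sigma\big(\mathbf u_j^TX\mathbf v_j+b_j\big)+\gamma,\tag{1}$$
where $\mathbf u_j\in\mathbb R^m$, $\mathbf v_j\in\mathbb R^n$ and $N$ is arbitrary. The model with two hidden layers is
$$\hat y(X)=d_0+\sum_{i=1}^{K}d_i\,\sigma\big(h_i(X)\big),\tag{2}$$
where each $h_i$ has the form (1). The original model has $d_0=0$. The bias $d_0$ can always be replaced by one extra neuron with a constant argument.

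Denote by $K_\sigma(m,n)$ the least $K$ for which the functions (2) are dense in $C(\Omega)$ for every compact $\Omega\subset\mathbb R^{m\times n}$.

Since $\mathbf u^TX\mathbf v=\mathbf v^TX^T\mathbf u$, we may assume $m\le n$, so that $r=m$. We write $x_1,\dots,x_m\in\mathbb R^n$ for the rows of $X$. By the Tietze extension theorem, upper bounds need only be proved for $\Omega=Q^m$, where $Q\subset\mathbb R^n$ is a closed cube.

**Theorem 1** (Leshno *et al.*, 1993). *If $\sigma\in C(\mathbb R)$ is not a polynomial, the functions $z\mapsto\sigma(\langle\mathbf v,z\rangle+b)$ span a dense subspace of $C(Z)$ for every compact $Z\subset\mathbb R^n$.*

Let $V_m$ be the closed linear span in $C(Q^m)$ of the functions
$$g(u_1x_1+\dots+u_mx_m),\qquad g\in C(\mathbb R^n),\ \mathbf u\in\mathbb R^m.\tag{3}$$
It contains every continuous function of a single row. By the Weierstrass theorem, homogeneous polynomials $g$ already generate $V_m$.

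By Theorem 1, every element of $V_m$ is a uniform limit of functions (1). Since $\sigma$ is uniformly continuous on bounded intervals, **we may take the $h_i$ in (2) from $V_m$** when proving density.

We say that $\sigma$ *imitates* $\rho$ if $\rho(t)$ is a limit, uniform on bounded intervals, of functions $A\sigma(\lambda t+b)+B$. This relation is transitive. If $\sigma$ imitates $\rho$ and $H\in V_m$, then $\rho(H)$ can be approximated by one second-layer neuron and a change of $d_0$.

Suppose that, as $t\to-\infty$,
$$\sigma(t)-L\sim C|t|^pe^{\kappa t}\qquad\text{or}\qquad\sigma(t)-L\sim C|t|^pe^{-\kappa t^2},\qquad C\ne0,\ \kappa>0 .$$
Take $\lambda=1/\kappa$ in the first case and $\lambda=1/(2\kappa|b|)$ in the second. Then $(\sigma(\lambda t+b)-L)/(\sigma(b)-L)\to e^t$ as $b\to-\infty$, so $\sigma$ imitates $e^t$. This covers the logistic function, tanh, softplus, ELU, SiLU, GELU and the Gaussian.

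## 3. Construction of the Parameters

We will build several elements of $V_m$. Each is close to the target except when some row lies in an exceptional set, where it may be very large. The second layer will switch each of them off on its exceptional set. The use of several approximants with different exceptional sets goes back to Kolmogorov (1957).

### 3.1. *Labyrinths*

The first lemma confines the derivatives of a function to a labyrinth of small walls, and provides any number of disjoint labyrinths. Related ideas appear in Whitney (1935), Jorge and Xavier (1980), Alberti (1991), and the holonomic approximation of Eliashberg and Mishachev (2002). We give a direct proof.

**Lemma 1.** *Let $a_1,\dots,a_L\in C^\infty(\mathbb R^n)$, let $J,k\ge0$ be integers, and let $\eta>0$. There exist a continuous $\theta\colon Q\to[0,J]$ and functions $a_{l,j}\in C^\infty(\mathbb R^n)$, $1\le l\le L$, $0\le j\le J$, such that $|a_{l,j}-a_l|<\eta$ on $Q$ and*
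$$|\partial^\mu a_{l,j}(x)|<\eta\qquad\text{whenever } x\in Q,\ \theta(x)\ne j,\ 1\le|\mu|\le k .$$

*Proof.* Choose $\delta>0$ so that $|a_l(x)-a_l(x')|<\eta/2$ for all $l$ whenever $x\in Q$ and $|x-x'|\le2\delta$. Call a subset of $Q$ *fine* if it is a finite disjoint union of compact sets of diameter at most $\delta$. The empty set is fine.

*Claim.* Let $a$ be one of the $a_l$ and let $D$ be fine. There exist a fine set $B\subset Q\setminus D$ and a smooth $\varphi$ such that $|\varphi-a|<\eta$ on $Q$, and $|\partial^\mu\varphi|<\eta$ on $Q\setminus B$ for $1\le|\mu|\le k$.

Let $D_\nu$ be the pieces of $D$ and pick $z_\nu\in D_\nu$. Take smooth functions $\chi_\nu\colon\mathbb R^n\to[0,1]$ with disjoint supports, each equal to $1$ near $D_\nu$ and supported within distance $\delta$ of $D_\nu$. Put
$$\tilde a=a+\sum_\nu\chi_\nu\cdot\big(a(z_\nu)-a\big).$$
Then $|\tilde a-a|<\eta/2$, and $\tilde a$ is locally constant on an open set $U\supset D$.

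Take smooth $\psi_0,\dots,\psi_{P-1}\ge0$, with supports of diameter at most $\delta$, whose sum is $1$ near $Q$. Extend the sequence periodically by $\psi_{i+P}=\psi_i$. Let $S\colon\mathbb R\to[0,1]$ be smooth, with $S=0$ on $(-\infty,1/3]$ and $S=1$ on $[2/3,\infty)$.

For $\Delta>0$ put $a_*=\min_Q\tilde a$ and $t(x)=(\tilde a(x)-a_*)/\Delta$, and choose an integer $M>\max_Qt$. Define
$$\varphi(x)=a_*+P\Delta\sum_{i=0}^{M-1}\psi_i(x)\,S\big(t(x)-i\big),$$
$$B=\bigcup_{i=0}^{M-1}\Big\{x\in(Q\cap\operatorname{supp}\psi_i)\setminus U:\ \tfrac13\le t(x)-i\le\tfrac23\Big\}.$$
The sets in this union are compact, pairwise disjoint and of diameter at most $\delta$. Hence $B$ is fine, and it does not meet $D$.

Fix $x\in Q$ and let $N=\lfloor t(x)/P\rfloor$. Then $S(t(x)-i)=1$ for $i<NP$, and $S(t(x)-i)=0$ for $i\ge(N+1)P$. So both $\varphi(x)-a_*$ and $\tilde a(x)-a_*$ lie in $[NP\Delta,(N+1)P\Delta]$. This gives $|\varphi(x)-\tilde a(x)|\le P\Delta$.

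Now let $x\in Q\setminus B$. For each $i$, either $\psi_i$ vanishes near $x$ or $S(t-i)$ is constant near $x$. Therefore, for $|\mu|\ge1$,
$$\partial^\mu\varphi(x)=P\Delta\sum_{i=0}^{M-1}\partial^\mu\psi_i(x)\,S\big(t(x)-i\big).$$
The first $N$ complete periods contribute zero, because $\sum_{i<P}\partial^\mu\psi_i=0$ on $Q$. At most one further period contributes, so
$$|\partial^\mu\varphi(x)|\le P\Delta\sum_{i<P}\max|\partial^\mu\psi_i| .$$
Neither $P$ nor the $\psi_i$ depend on $\Delta$. A small $\Delta$ therefore proves the claim.

Apply the claim to the pairs $(l,j)$ in turn, each time letting $D$ be the union of the sets already constructed. This union remains fine. We obtain functions $a_{l,j}$ and pairwise disjoint compact sets $B_{l,j}$. By the Tietze theorem there is a continuous $\theta\colon Q\to[0,J]$ equal to $j$ on $\bigcup_lB_{l,j}$. ∎

### 3.2. *The First Hidden Layer*

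We now differentiate with respect to the weights, a device familiar from the proof of Theorem 1 (see Pinkus, 1999).

**Lemma 2.** *Let $\mathcal F\subset C(Q^m)$ be finite, let $J\ge0$ be an integer, and let $\eta>0$. There exist continuous $\theta_1,\dots,\theta_{m-1}\colon Q\to[0,J]$ with the following property. For every $f\in\mathcal F$ and every $\mathbf j\in\{0,\dots,J\}^{m-1}$ there is $h_{\mathbf j}\in V_m$ such that*
$$|h_{\mathbf j}(X)-f(X)|<\eta\qquad\text{whenever }\theta_i(x_i)\ne j_i\text{ for all }i=1,\dots,m-1.\tag{4}$$

*Proof.* We use induction on $m$. For $m=1$ we have $V_1=C(Q)$, and the statement is trivial.

Let $m>1$ and write $X'=(x_2,\dots,x_m)$. Approximate each $f\in\mathcal F$ within $\eta/3$ by a polynomial $\sum_{l=1}^La_l(x_1)f_l(X')$, using one list of monomials $a_l$ for all $f$.

Apply the induction hypothesis, with a sufficiently small tolerance, to the finite family of all the $f_l$. It provides $\theta_2,\dots,\theta_{m-1}$ and approximants in $V_{m-1}$. These approximants may be taken to be finite sums of functions (3) with homogeneous polynomials $g$.

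Thus, for each $f$ and each $(j_2,\dots,j_{m-1})$, we have a finite sum of terms
$$a_l(x_1)\,p(y),\qquad y=u_2x_2+\dots+u_mx_m,\quad p\text{ a homogeneous polynomial}.\tag{5}$$
This sum is within $2\eta/3$ of $f$ whenever $\theta_i(x_i)\ne j_i$ for $2\le i\le m-1$. Fix all these sums, and let $k$ be the largest degree of a polynomial $p$ occurring in them.

Apply Lemma 1 to $a_1,\dots,a_L$, with this $k$ and a tolerance $\eta'$. Call the resulting function $\theta_1$. For a term (5) with $\deg p=e$, and for a given $j_1$, put $g=a_{l,j_1}p$ and
$$H(X)=\frac1{e!}\,\frac{d^e}{dt^e}\,g(x_1+ty)\Big|_{t=0}.$$
For each $t$, the function $g(x_1+ty)$ has the form (3). Since $g$ is smooth, its difference quotients in $t$ converge uniformly on $Q^m$. Hence $H\in V_m$.

Write $p(x_1+ty)=\sum_{i=0}^et^ip_i(x_1,y)$. By homogeneity, $p_e(x_1,y)=p(y)$. The Leibniz rule gives
$$H(X)=a_{l,j_1}(x_1)\,p(y)+\sum_{1\le|\mu|\le e}\frac{\partial^\mu a_{l,j_1}(x_1)}{\mu!}\,y^\mu\,p_{e-|\mu|}(x_1,y).$$
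If $\theta_1(x_1)\ne j_1$, it follows that $|H(X)-a_l(x_1)p(y)|\le C\eta'$. Here $C$ depends only on $Q$ and on the terms already fixed.

Replace every term (5) by its function $H$, and call the resulting sum $h_{\mathbf j}$. For small $\eta'$ the additional error is less than $\eta/3$, which proves (4). ∎

### 3.3. *The Second Hidden Layer*

Lemma 2 gives no bound for $h_{\mathbf j}$ on its exceptional set, and $\sigma$ may behave arbitrarily at infinity. We therefore need neurons that cancel exactly. The following identity is a divided difference with shift operators as nodes.

**Lemma 3.** *Let $\sigma\in C(\mathbb R)$ be non-polynomial and let $s\ge0$ be an integer. There exist $a>0$, a non-constant $\tau\in C(\mathbb R)$, and functions $G_0,\dots,G_s$ of $(y,\mathbf t)\in\mathbb R\times\mathbb R^s$ such that:*

1. *$\sum_{j=0}^sG_j(y,\mathbf t)=\tau(y)$ for all $y$ and $\mathbf t$;*
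2. *$G_j(y,\mathbf t)=0$ whenever $t_i=j$ for some $i$;*
3. *$G_j$ is a linear combination of at most $2^s\big(j(s-j)+1\big)$ functions $\sigma\big(y+a\sum_{i\in I}t_i+b\big)$, with $I\subset\{1,\dots,s\}$ and $b\in\mathbb R$.*

*Proof.* Let $(T^cg)(y)=g(y+c)$ and put $q=T^a$. All shifts commute. Define polynomials $c_j$ by
$$\prod_{l=0}^{s-1}(w-q^l)=\sum_{j=0}^sc_j(q)\,w^j,$$
and put
$$G_j(\cdot,\mathbf t)=c_j(q)\prod_{i=1}^s\big(q^j-T^{at_i}\big)\,\sigma .$$
Property 2 is immediate.

Up to sign, $c_j(q)$ is the elementary symmetric polynomial of degree $s-j$ in $1,q,\dots,q^{s-1}$. Its exponents lie between $\binom{s-j}2$ and $\binom{s-j}2+j(s-j)$. The product over $i$ expands into $2^s$ signed shifts. This proves property 3.

Write $\prod_i(z-T^{at_i})=\sum_{e=0}^sA_ez^e$, where $A_s$ is the identity. The operator
$$\sum_jc_j(q)\,q^{je}=\prod_{l=0}^{s-1}(q^e-q^l)$$
vanishes for $0\le e<s$. Consequently
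$$\sum_jG_j(\cdot,\mathbf t)=\prod_{l=0}^{s-1}(q^s-q^l)\,\sigma=:\tau_a ,$$
which does not depend on $\mathbf t$.

As $a\to0$, we have $a^{-s}\tau_a\to s!\,\sigma^{(s)}$ in the sense of distributions. If every $\tau_a$ were constant, then $\sigma^{(s+1)}=0$ and $\sigma$ would be a polynomial. So some $\tau=\tau_a$ is non-constant. ∎

### 3.4. *The Output*

The function $\tau$ need not be monotone on any interval, so we cannot invert it. Two copies of $\tau$ will suffice, by the mountain climbing theorem.

**Theorem 2** (Whittaker, 1966; see also Keleti, 1993). *Let $g_1,g_2\colon[0,1]\to[0,1]$ be continuous piecewise linear maps that fix $0$ and $1$ and have no interval of constancy. There exist continuous $k_1,k_2\colon[0,1]\to[0,1]$, fixing $0$ and $1$, such that $g_1\circ k_1=g_2\circ k_2$.*

**Lemma 4.** *Let $\tau\in C(\mathbb R)$ be non-constant and let $R,\epsilon>0$. There exist $d\in\mathbb R$ and continuous $\xi,\zeta\colon[-R,R]\to\mathbb R$ such that*
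$$\big|d\,\tau(\xi(z))-d\,\tau(\zeta(z))-z\big|<\epsilon\qquad\text{for }|z|\le R .$$

*Proof.* On some closed interval, $\tau$ has distinct endpoint values and lies strictly between them in the interior. After affine changes of variables we may assume that $R=1$, $\tau(0)=0$, $\tau(1)=1$, and $0<\tau<1$ on $(0,1)$.

Put $\eta=\epsilon/3$. Choose a continuous piecewise linear $g$ on $[0,1]$ with the same three properties, with no interval of constancy, and with $|g-\tau|<\eta$. Let $G(x,y)=g(x)-g(y)$. We first construct a path from $(1,0)$ to $(1,1)$ along which $G$ is non-increasing.

The range $[0,1]$ of $y$ splits into finitely many intervals of two kinds. On an interval of the first kind, $g$ increases and equals its running maximum. There we keep $x=1$ and increase $y$.

An interval of the second kind is a valley $[y_1,y_2]$, with $g(y_1)=g(y_2)>g(y)$ in its interior. Let $y_*$ minimize $g$ on it, and put $D=g(y_1)-g(y_*)$. Then $0<D<1$. Let $x_*$ be the largest point with $g(x_*)=1-D$.

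As $x$ goes from $1$ to $x_*$, the function $1-g(x)$ goes from $0$ to $D$ and stays in $[0,D]$. The same holds for $g(y_1)-g(y)$ as $y$ goes from either $y_1$ or $y_2$ to $y_*$. By Theorem 2, both $(1,y_1)$ and $(1,y_2)$ are joined to $(x_*,y_*)$ by paths on which $1-g(x)=g(y_1)-g(y)$. Together these form a path from $(1,y_1)$ to $(1,y_2)$ on which $G$ is constant.

Concatenating all the pieces gives the required path, on which $G$ goes from $1$ to $0$. Continue it by its own reversal with the two coordinates exchanged. We obtain $\Gamma\colon[0,1]\to[0,1]^2$ such that $G\circ\Gamma$ is non-increasing and goes from $1$ to $-1$.

The function $Z(\lambda)=G(\Gamma(\lambda))-\eta\lambda$ is continuous and strictly decreasing, and its range contains $[-1,1]$. Put $(\xi,\zeta)=\Gamma\circ Z^{-1}$. Then $|g(\xi(z))-g(\zeta(z))-z|\le\eta$. Replacing $g$ by $\tau$ adds an error smaller than $2\eta$. ∎

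## 4. Questions about Width

We begin with two obstructions. The first rests on a mean value identity of Ásgeirsson's type (Ásgeirsson, 1937).

**Proposition 1.** *If $\min(m,n)\ge2$ and $\sigma$ is continuous, then $K_\sigma(m,n)\ge2$.*

*Proof.* Let $\Omega_\pm$ consist of the matrices whose upper left $2\times2$ block is orthogonal with determinant $\pm1$, and whose other entries are zero. Each of these sets is a circle. Let $f(X)=x_{11}x_{22}-x_{12}x_{21}$.

If $X$ is uniformly distributed on either circle, the first two coordinates of $X\mathbf v$ are uniformly distributed on the circle of radius $(v_1^2+v_2^2)^{1/2}$. Hence $\mathbf u^TX\mathbf v$ has the same distribution in both cases, and any function $h$ of the form (1) has the same mean over $\Omega_+$ and $\Omega_-$.

By connectedness, $h$ attains this mean on both circles. So $d_0+d_1\sigma(h)$ takes one value at a point where $f=1$ and at a point where $f=-1$. Its uniform error on $\Omega_+\cup\Omega_-$ is at least $1$. ∎

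The second obstruction shows that the first layer must mix both rows and columns.

**Proposition 2.** *Let $\min(m,n)\ge2$, and let $\sigma$ be ReLU or the logistic function. Suppose that every first-layer neuron reads only one row or only one column of $X$. Then for no fixed $K$ are the resulting functions (2) dense in $C([0,1]^{m\times n})$.*

*Proof.* Let $(x_{11},x_{22})$ run over an $N\times N$ grid, and set the other entries to zero. No first-layer neuron reads both variables. The values of (2) on the grid therefore form an array
$$\Big(d_0+\sum_{i=1}^Kd_i\,\sigma(A_{ik}+B_{il})\Big)_{k,l=1}^N .$$
For ReLU this is a semialgebraic function of $2KN+K+1$ parameters. The same holds for the logistic function, with $e^{A_{ik}}$ and $e^{B_{il}}$ as parameters.

Semialgebraic maps do not increase dimension, and a semialgebraic set has the same dimension as its closure (Bochnak *et al.*, 1998, Section 2.8). For $N^2>2KN+K+1$, these arrays are thus not dense in $\mathbb R^{N\times N}$. Every array, however, is the restriction of a continuous function. ∎

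We can now prove the main result.

**Theorem 3.** *Let $\sigma$ be any continuous non-polynomial function and let $r=\min(m,n)$.*

1. *For every compact $\Omega\subset\mathbb R^{m\times n}$, every $f\in C(\Omega)$ and every $\epsilon>0$, there is a model (2) with $d_0=0$ and*
$$K\le 2^r\Big(r+\binom r3\Big)$$
*such that $\sup_{X\in\Omega}|f(X)-\hat y(X)|<\epsilon$.*
2. *If $\sigma$ imitates $e^t$, then $K_\sigma(m,n)\le\min(2r-1,\,2^{r-1})$.*
3. *Let $r=2$. Suppose that $\sigma$ imitates $e^t$, or has finite and unequal one-sided derivatives at some point. Then $K_\sigma(m,n)=2$.*

*Proof.* As in Section 2, let $m=r$ and $\Omega=Q^m$. Put $s=r-1$. For functions $\theta_i$ supplied by Lemma 2, write $\boldsymbol\theta(X)=(\theta_1(x_1),\dots,\theta_s(x_s))$.

*Part 1.* Take $\tau$ and $G_0,\dots,G_s$ from Lemma 3. We first approximate $\tau(Y)$ for an arbitrary $Y\in C(Q^m)$.

Let $\epsilon'>0$. The $G_j$ are uniformly continuous on compact sets. Choose $\eta\in(0,1)$ so that, for every $j$,
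$$|G_j(y',\mathbf t)-G_j(y,\mathbf t)|<\epsilon'/r\qquad\text{if }|y|\le\|Y\|_\infty,\ |y'-y|<\eta,\ \mathbf t\in[0,s]^s .$$
Apply Lemma 2 to $Y$ with $J=s$ and this $\eta$. Write $h_j$ for $h_{(j,\dots,j)}$, and put
$$F=\sum_{j=0}^sG_j(h_j,\boldsymbol\theta).$$
By property 1 of Lemma 3,
$$F-\tau(Y)=\sum_{j=0}^s\big[G_j(h_j,\boldsymbol\theta)-G_j(Y,\boldsymbol\theta)\big].$$
Fix $X$ and $j$. If $\theta_i(x_i)=j$ for some $i$, both terms in the $j$-th bracket vanish by property 2. Otherwise $|h_j(X)-Y(X)|<\eta$, and the bracket is smaller than $\epsilon'/r$ in absolute value. Hence $\|F-\tau(Y)\|_\infty<\epsilon'$.

By property 3, $F$ is a linear combination of functions $\sigma\big(h_j+a\sum_{i\in I}\theta_i(x_i)+b\big)$. Their arguments belong to $V_m$, and their number is at most
$$2^s\sum_{j=0}^s\big(j(s-j)+1\big)=2^{r-1}\Big(\binom r3+r\Big).$$

By Lemma 4 with $R>\|f\|_\infty$, the target $f$ is within $\epsilon/2$ of $d\,\tau(\xi\circ f)-d\,\tau(\zeta\circ f)$. Apply the preceding construction to $Y=\xi\circ f$ and to $Y=\zeta\circ f$, with a sufficiently small $\epsilon'$. This doubles the count and proves Part 1.

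*Part 2.* By changing $d_0$ we may assume $f>0$. We use two families of weights on $[0,J]^s$.

The first family has $J=2s$ and $2r-1$ members, indexed by $\mathbf j=(j,\dots,j)$:
$$W_{\mathbf j}(\mathbf t)=\frac{(-1)^j}{j!\,(2s-j)!}\prod_{i=1}^s(t_i-j)^2,\qquad j=0,\dots,2s .$$
Its sum is $1$, because the product is a monic polynomial of degree $2s$ in $j$, whose $2s$-th difference is $(2s)!$.

The second family has $J=1$ and $2^{r-1}$ members:
$$W_{\mathbf j}(\mathbf t)=\prod_{i=1}^s|t_i-j_i|,\qquad\mathbf j\in\{0,1\}^s .$$
Its sum is $\prod_i\big(t_i+(1-t_i)\big)=1$.

In either family, $W_{\mathbf j}(\mathbf t)=c_{\mathbf j}\prod_i\omega_{\mathbf j,i}(t_i)$, where each $\omega_{\mathbf j,i}$ is continuous, non-negative and zero at $j_i$. Apply Lemma 2 to $\log f$ with a tolerance $\eta$. Wherever $W_{\mathbf j}(\boldsymbol\theta)\ne0$, we have $|h_{\mathbf j}-\log f|<\eta$. Therefore
$$\Big|\sum_{\mathbf j}W_{\mathbf j}(\boldsymbol\theta)\,e^{h_{\mathbf j}}-f\Big|\le(e^\eta-1)\,\|f\|_\infty\max_{[0,J]^s}\sum_{\mathbf j}|W_{\mathbf j}| ,$$
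which is as small as we wish.

Now keep the $h_{\mathbf j}$ and $\theta_i$ fixed. As $\kappa\downarrow0$, the sum on the left is the uniform limit of
$$\sum_{\mathbf j}c_{\mathbf j}\exp\Big(h_{\mathbf j}(X)+\sum_{i=1}^s\log\big(\omega_{\mathbf j,i}(\theta_i(x_i))+\kappa\big)\Big).$$
Every exponent belongs to $V_m$. Since $\sigma$ imitates $e^t$, each term costs one neuron. Choosing the smaller family proves Part 2.

*Part 3.* The lower bound is Proposition 1. If $\sigma$ imitates $e^t$, the upper bound follows from Part 2.

Suppose that $\sigma$ has unequal one-sided derivatives at $t_0$. Letting $\lambda\downarrow0$ in $(\sigma(t_0+\lambda t)-\sigma(t_0))/\lambda$ shows that $\sigma$ imitates a function $\rho(t)=\ell t+\kappa t_+$ with $\kappa\ne0$, where $t_+=\max(t,0)$. On one of the two half-lines, $\rho$ is linear with non-zero slope. Hence $\sigma$ also imitates the identity.

Apply Lemma 2 to $f$ with $m=2$ and $J=1$. Write $\theta=\theta_1(x_1)$, take $\Lambda\ge\max_j\|h_j-f\|_\infty$, and put
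$$H_0=h_0+\Lambda(1-2\theta)_+,\qquad H_1=h_1+\Lambda(2\theta-1)_+ .$$
Both functions belong to $V_2$. We have $H_j>f-\eta$ everywhere: this follows from (4) where $\theta\ne j$, and from the choice of $\Lambda$ where $\theta=j$.

If $\theta\ge1/2$, then $H_0=h_0<f+\eta$. If $\theta\le1/2$, then $H_1=h_1<f+\eta$. So $\min(H_0,H_1)$ is within $\eta$ of $f$. Finally,
$$\min(H_0,H_1)=\Big[H_0+\frac\ell\kappa(H_0-H_1)\Big]-\frac1\kappa\,\rho(H_0-H_1).$$
The bracket belongs to $V_2$, so each of the two terms costs one neuron. ∎

## 5. Comparison of the Results

Table A lists the second-layer widths that guarantee universal approximation for $m\times n$ inputs.

**Table A.** Width of the second hidden layer, with $r=\min(m,n)$

| Result | Activation | Width |
|---|---|---|
| Daniušis and Vaitkus (2008) | any continuous non-polynomial | depends on $f$ and $\epsilon$ |
| Guliyev and Ismailov (2018) | specially built, smooth | $2mn+2$ |
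| Cheng *et al.* (2026) | specially built, discontinuous | $1$ |
| Theorem 3, Part 1 | any continuous non-polynomial | $2^r\big(r+\binom r3\big)$ |
| Theorem 3, Part 2 | logistic, tanh, softplus, GELU, etc. | $\min(2r-1,2^{r-1})$ |
| Theorem 3, Part 3 ($r=2$) | those of Part 2, ReLU, leaky ReLU | exactly $2$ |

Part 1 has the same hypotheses as Theorem 4 of Daniušis and Vaitkus, and uses the same model. None of our bounds depends on the longer side of the matrix. For example, a window of open, high, low and close prices has four columns, so seven logistic neurons in the second layer suffice for every window length. The width $1$ in the third row does not conflict with Proposition 1, which assumes continuity.

Two limitations remain. First, as in the original theorem, the first layer and the weights depend on $f$ and $\epsilon$, and we give no estimate of their size. Second, for $r\ge3$ our only lower bound is $2$. We do not know whether $K_\sigma(m,n)$ must grow with $r$.
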